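# Pontryagin-type $C^0$-Finsler structures that determine their control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pontryagin-type $C^0$-Finsler structure $F$ is described locally by a control system of $C^1$ unit vector fields, called an $F$-family. Rodrigues and Fukuoka studied when the extended geodesic field is independent of this family. We ask whether the family itself can be determined by $F$. Call $F$ *rigid* if its families are locally unique up to relabelling the controls, and *infinitesimally rigid* if their first derivatives are unique. We prove that every manifold of dimension $n\geq2$ carries infinitesimally rigid structures, which can be chosen to have no $F$-family on a prescribed nonempty open set. The main step shows that, on a smooth bundle with closed base and closed fiber, every continuous connection is a uniform limit of locally flat continuous connections. Rigidity, in contrast, has topological obstructions. A closed surface carries a rigid structure if and only if $\chi\leq0$, and a reversible one if and only if $\chi=0$. Every closed $3$-manifold carries a rigid structure, and $S^n$ $(n\geq2)$ does so exactly for $n=3,7$.

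*2020 Mathematics Subject Classification:* 53B40, 49J15, 57R30.

## 1. Introduction

This work concerns the control systems by which Fukuoka and Rodrigues [4] represent nonsmooth Finsler structures. Our aim is to find out how much freedom there is in choosing them.

Throughout, $M$ is a connected smooth manifold without boundary, of dimension $n\geq2$. By a *$C^0$-Finsler structure* we mean a continuous $F:TM\to\mathbb R$ whose restrictions $F_x$ to the tangent spaces are asymmetric norms. It is *reversible* if $F(x,-y)=F(x,y)$. We write $S_F[x]$ and $B_F[x]$ for the unit sphere and the closed unit ball of $F_x$. The term *Finsler structure* is reserved for the smooth, strongly convex case. The bundle of tangent rays is denoted by $SM$ and is identified with the unit sphere bundle of an auxiliary Riemannian metric $|\cdot|$.

**Definition 1.1** ([4], [12]). An *$F$-family* on an open set $V\subset M$ is a family $\{X_u\}_{u\in S^{n-1}}$ of $C^1$ vector fields on $V$ such that:

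1. for each $x\in V$, the map $u\mapsto X_u(x)$ is a homeomorphism onto $S_F[x]$;
2. $X_u(x)$ and its first derivatives in $x$ are continuous in $(x,u)$.

$F$ is of *Pontryagin type* if the domains of the $F$-families cover $M$.

In coordinates, the Hamiltonian $H_u(x,\alpha)=\alpha(X_u(x))$ has the Hamiltonian vector field
$$\vec H_u(x,\alpha)=\big(X_u(x),\,-\alpha\circ\partial_xX_u(x)\big).$$
The *extended geodesic field* $\mathcal E(x,\alpha)$ consists of the vectors $\vec H_u(x,\alpha)$ for which $u$ maximizes $H_u(x,\alpha)$.

In [12], it is shown that $\mathcal E$ is independent of the family for invariant structures on homogeneous spaces, and for structures whose unit spheres are $C^1$. Earlier, Łojasiewicz [7] studied the invariance of extremals under a change of the control system representing a differential inclusion. These results compare the outputs of the maximum principle. We compare the control systems themselves.

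**Definition 1.2.** Let $F$ be of Pontryagin type. In the following conditions, $\{X_u\}$ and $\{\tilde X_w\}$ range over all pairs of $F$-families on a common connected open set.

1. $F$ is *infinitesimally rigid* if $X_u(x)=\tilde X_w(x)$ implies $\partial_xX_u(x)=\partial_x\tilde X_w(x)$.
2. $F$ is *rigid* if $X_u(x)=\tilde X_w(x)$ at one point implies $X_u=\tilde X_w$.

The first condition says that the whole set $\{\vec H_u(x,\alpha):u\in S^{n-1}\}$, before maximization, depends only on $F$. The second is stronger. It says that any two families differ by a constant relabelling of the controls.

A Finsler structure satisfies neither condition, because its controls can be rotated by an amount depending on $x$. We will see that singular points of the unit spheres can remove this freedom.

**Definition 1.3.** A point $v\in S_F[x]$ is a *vertex* if the functionals whose maximum on $B_F[x]$ is attained at $v$ span $T_x^*M$. We say that $F$ has *dense vertices* if the vertices are dense in $\{F=1\}\subset TM$.

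We also need nonlinear connections of low regularity. Below, a fiber-preserving map always covers the identity of the base.

**Definition 1.4.** Let $\pi:E\to B$ be a smooth bundle whose fiber $S$ is a closed manifold. A *connection* is a continuous field of linear maps $D_p:T_{\pi(p)}B\to T_pE$ with $d\pi\circ D_p=\mathrm{id}$. In a fibered chart $(x,z)$ we write $D_ph=(h,A(p)h)$.

A $C^1$ local section $Z$ is *parallel* if $dZ_x=D_{Z(x)}$ for all $x$. A *flat chart* over an open set $U\subset B$ is a fiber-preserving homeomorphism $f:U\times S\to\pi^{-1}(U)$ such that every $f(\cdot,u)$ is parallel. We call $D$ *locally flat* if such sets $U$ cover $B$.

A smooth locally flat connection is tangent to a foliation of $E$, and this restricts the topology of the bundle. For continuous connections, flat charts need not agree on overlaps. Indeed, Bonatti and Franks [2] constructed a Hölder vector field on the plane that is tangent to many foliations. For related phenomena in dimension three, see [6] and [8, Section 2.2]. The example of [2] is the closest predecessor of this work. We show that the non-uniqueness it exhibits removes every obstruction to local flatness, in all dimensions and codimensions (Theorem 2.5). We know of no earlier result of this kind.

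In Section 2, we use that theorem to construct infinitesimally rigid structures on every $M$.

In Section 3, we show that rigidity forces $SM$ to be a flat topological bundle. We then determine which spheres and which closed manifolds of dimension two or three carry rigid structures. We also characterize infinitesimal rigidity on surfaces, and we find the exact moduli of continuity at which the obstruction on $S^2$ disappears.

## 2. Main theorem

**Theorem 2.1.** *Let $F_0$ be a Finsler structure on $M$, let $\varepsilon>0$, and let $V\subset M$ be a nonempty open set. There is a Pontryagin-type $C^0$-Finsler structure $F$ on $M$ such that:*

1. *$F_0\leq F\leq(1+\varepsilon)F_0$, and $F$ is reversible if $F_0$ is;*
2. *$F$ has dense vertices and is infinitesimally rigid;*
3. *there is no $F$-family on $V$. If $n=2$, there is not even one $C^1$ vector field $Y$ on $V$ with $F(Y)\equiv1$.*

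**Remark 2.2.** Families defined on large open sets are used in [12, Remark 1.5] and in [3] to apply the maximum principle beyond a single chart. Item (3), with $V=M=\mathbb R^n$, shows that such families may fail to exist even on a contractible manifold.

### 2.1. Vertices and connections

**Lemma 2.3.** *Let $\{X_u\}$ be an $F$-family near $x_0$, and let $Y$ be a $C^1$ vector field with $F(Y)\equiv1$. If $Y(x_0)=X_{u_0}(x_0)$ is a vertex, then $\partial_xY(x_0)=\partial_xX_{u_0}(x_0)$. Consequently, a Pontryagin-type structure with dense vertices is infinitesimally rigid.*

*Proof.* The map $(x,u)\mapsto X_u(x)$ is a proper continuous bijection onto the part of $\{F=1\}$ over its domain, so it is a homeomorphism.

Work in coordinates, fix $h\in\mathbb R^n$, and write $Y(x_0+th)=X_{u_t}(x_0+th)$. Then $u_t\to u_0$ as $t\to0$. The joint continuity of $\partial_xX_u$ gives
$$X_{u_t}(x_0)=Y(x_0)+t\big(\partial_xY(x_0)-\partial_xX_{u_0}(x_0)\big)h+o(t).$$
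The left side lies in $B_F[x_0]$ for both signs of $t$. Hence every functional maximized at $Y(x_0)$ annihilates the coefficient of $t$. These functionals span $T^*_{x_0}M$, so the coefficient vanishes.

For the last assertion, regard the derivatives of two families as continuous functions on $\{F=1\}$. They agree at the vertices, hence everywhere. ∎

If $F$ is infinitesimally rigid, the derivatives of the sections $X_u/|X_u|$ define a connection $D^F$ on $SM$. Every $F$-family gives a flat chart, so $D^F$ is locally flat. Conversely, every locally flat connection arises in this way. We call a connection on $SM$ *symmetric* if it is invariant under $y\mapsto-y$.

**Proposition 2.4** (Realization). *Let $D$ be a locally flat connection on $SM$, let $F_0$ be a Finsler structure, and let $\varepsilon>0$. There is a Pontryagin-type structure $F$ with dense vertices such that $D^F=D$ and $F_0\leq F\leq(1+\varepsilon)F_0$. It can be chosen so that, in addition:*

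1. *$F$ is reversible if $F_0$ is reversible and $D$ is symmetric;*
2. *if $n=2$, then $Y/|Y|$ is parallel for every local $C^1$ vector field $Y$ with $F(Y)\equiv1$.*

*Proof.* Let $\mathcal A$ be the class of continuous functions $\phi$ on $SM$ with the following property. There is a continuous fiber-preserving map $d^D\phi:SM\to T^*M$ such that, for every parallel section $Z$, the function $\phi\circ Z$ is $C^1$ with differential $d^D\phi\circ Z$. This class contains the $C^1$ functions. It is closed under sums, products, composition with $C^1$ functions, and series that converge uniformly together with their $d^D$.

Choose countably many flat charts $f_i$ over coordinate balls $U_i$. Choose smooth functions $\rho_i\geq0$, compactly supported in $U_i$, such that the sets $\{\rho_i>0\}$ cover $M$. Let $\{u_j\}$ be a dense sequence in $S^{n-1}$, and put
$$Z_{ij}=f_i(\cdot,u_j),\qquad G_{ij}(x,y)=\rho_i(x)\operatorname{dist}\big(y,\mathbb R_{\geq0}Z_{ij}(x)\big).$$
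The function $G_{ij}$ is continuous, nonnegative and sublinear in $y$.

We claim that $G_{ij}|_{SM}\in\mathcal A$. In an orthonormal frame over $U_i$, parallel sections are the solutions of $dZ=A(x,Z)$, where $A$ is continuous. For $|y|=1$ we have $G_{ij}=\rho_i\,\gamma(|y-Z_{ij}|)$, where
$$\gamma(t)=t\sqrt{1-t^2/4}\ \text{ for }t\leq\sqrt2,\qquad\gamma(t)=1\ \text{ for }t\geq\sqrt2.$$
Since $\gamma$ is $C^1$, it suffices to treat $\phi=|y-Z_{ij}(x)|$ over $U_i$. Set
$$d^D\phi=\Big\langle\frac{y-Z_{ij}(x)}{|y-Z_{ij}(x)|},\,A(x,y)-A(x,Z_{ij}(x))\Big\rangle$$
for $y\neq Z_{ij}(x)$, and $d^D\phi=0$ otherwise. This is continuous. It is the required differential wherever $Z\neq Z_{ij}$. Where $Z=Z_{ij}$, the two parallel sections have the same derivative, so $|Z-Z_{ij}|$ has differential zero. This proves the claim.

Each $G_{ij}|_{SM}$ has compact support. Hence, for sufficiently small $\varepsilon_{ij}>0$,
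$$F=F_0+\sum_{i,j}\varepsilon_{ij}G_{ij}$$
is a $C^0$-Finsler structure with $F_0\leq F\leq(1+\varepsilon)F_0$ and $F|_{SM}\in\mathcal A$. In the situation of Item (1), the sections $-Z_{ij}$ are parallel too, and we also add the terms $\varepsilon_{ij}G_{ij}(x,-y)$.

For every flat chart $f$ of $D$, the fields
$$X_u(x)=f(x,u)/F(f(x,u))$$
form an $F$-family, because $F|_{SM}\in\mathcal A$. So $F$ is of Pontryagin type.

Suppose that $\rho_i(x)>0$, and put $Z=Z_{ij}(x)$. The function $F_x-\varepsilon_{ij}G_{ij}(x,\cdot)$ is sublinear, so it dominates a linear functional $\alpha_0$ with $\alpha_0(Z)=F_x(Z)>0$. If $\xi\perp Z$ and $|\xi|\leq\varepsilon_{ij}\rho_i(x)$, then
$$\alpha_0+\langle\xi,\cdot\rangle\leq F_x,$$
with equality at $Z$. These functionals span $T_x^*M$, so $Z/F_x(Z)$ is a vertex. Thus the vertices are dense. By Lemma 2.3, $F$ is infinitesimally rigid, and the families above show that $D^F=D$.

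For Item (2), fix $x_0$ in the domain of $Y$ and choose $i$ with $\rho_i(x_0)>0$. Near $x_0$, write $Y/|Y|=f_i(x,u(x))$ with $u$ continuous. If $u$ is constant near $x_0$, then $Y/|Y|$ is tangent to $D$ at $x_0$. Otherwise, the image under $u$ of each small ball around $x_0$ contains an arc of $S^1$, and hence some $u_j$. So $x_0$ is a limit of points where $Y$ is a vertex. By Lemma 2.3, $Y/|Y|$ is tangent to $D$ at those points, and by continuity also at $x_0$. ∎

### 2.2. Density of locally flat connections

**Theorem 2.5.** *Let $\pi:E\to B$ be a smooth bundle whose base and fiber are closed manifolds. Every connection on $E$ is a uniform limit of locally flat connections.*

We start with finitely many smooth local trivializations and corrugate them, each in its own way, until their tangent planes coincide. The organization into steps and stages is borrowed from Nash [11]. The corrugation is a smooth analogue of the Cantor-function construction of [2]: it confines the difference between the trivializations to thin slabs, where their leaves are almost tangent to a common family of hypersurfaces.

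Let $m\geq1$ and $k\geq1$ be the dimensions of $B$ and of the fiber $S$; the other cases are trivial. Put $q=mk$. Fix Riemannian metrics on $E$ and $B$. The norm of a matrix is the largest absolute value of its entries.

In the next two lemmas, $\{K_i\}$ is a finite cover of $B$ by smooth closed balls, $E_i=\pi^{-1}(K_i)$, and $D_i$ is a smooth connection on $E_i$. An *$\eta$-modification* replaces each $D_i$ by
$$(D_i')_p=(d\Psi_i)_p^{-1}(D_i)_{\Psi_i(p)},$$
where $\Psi_i$ is a fiber-preserving diffeomorphism of $E_i$ that moves points by less than $\eta$. It is *supported in $O$* if each $\Psi_i$ is the identity outside a compact subset of $O$. If the sections of a trivialization $f_i$ are parallel for $D_i$, then those of $\Psi_i^{-1}\circ f_i$ are parallel for $D_i'$.

**Lemma 2.6.** *Let $O$ be a relatively compact open subset of a fibered chart, and let $Q\subset O$ be compact. Suppose that $|A_i-b|\leq r$ on $O\cap E_i$ for all $i$, where $b$ is a constant matrix and $r>0$. For all $\kappa\in(0,1/7]$ and $\eta>0$, there is an $\eta$-modification supported in $O$ such that, pointwise:*

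1. *$|A_i'-b|\leq(8/\kappa)^qr$ on $O\cap E_i$;*
2. *$|A_i'-A_j'|\leq8^q|A_i-A_j|+\eta$ on $O\cap E_i\cap E_j$;*
3. *$|A_i'-A_j'|\leq q8^q\kappa\,|A_i-A_j|+\eta$ on $Q\cap E_i\cap E_j$.*

*Proof.* After the change of coordinates $z\mapsto z-bx$, we may assume that $b=0$.

*The profile.* Choose a smooth $1$-periodic function $\beta:\mathbb R\to[0,6]$ that vanishes on some interval and equals $6$ on $[0,1]\setminus J$, where $J$ is an interval of length $\kappa$. For $s\in[1,3]$ and $\tau\in[0,1]$, define
$$\sigma(\theta,s,\tau)=\tau\beta(\theta)+c(s,\tau),\qquad\text{where}\quad\int_0^1\frac{d\theta}{\sigma}=\frac1s.\tag{1}$$
The integral is strictly decreasing in $c$, tends to infinity as $c\downarrow0$, and is at most $1/s$ for $c=s$. So there is a unique solution $c\in(0,s]$. It is smooth by the implicit function theorem, and $\sigma=s$ when $\tau=0$.

Differentiating (1) gives
$$\partial_s\sigma=\partial_sc=\Big(s^2\int_0^1\sigma^{-2}d\theta\Big)^{-1}.$$
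By the Cauchy–Schwarz inequality, this is at most $1$. If $\tau=1$, then $\int_J\sigma^{-1}\geq1/s-1/6\geq1/(2s)$, and therefore $\int_J\sigma^{-2}\geq1/(4s^2\kappa)$. Writing $\lambda=\sigma/s$, we obtain
$$0<\partial_s\sigma\leq1,\qquad\partial_s\sigma|_{\tau=1}\leq4\kappa,\qquad0<\lambda\leq7,\qquad|\partial_s\lambda|\leq7.\tag{2}$$
The function
$$\Gamma(\theta,s,\tau)=\int_0^\theta\big(\lambda(\theta',s,\tau)^{-1}-1\big)\,d\theta'$$
is smooth, is periodic in $\theta$ by (1), and vanishes for $\tau=0$.

*One step.* Fix a matrix entry $(a,\mu)$ and a smooth cutoff $\tau:O\to[0,1]$ with compact support and $\tau=1$ on $Q$. Put
$$R=r/\kappa,\qquad w=z^a+2Rx^\mu,\qquad s_i=2+(A_i)^a_\mu/R\in[1,3].$$
Let $e_a$ be the coordinate vector of $z^a$. For large $N$, define
$$\Psi_i(p)=p+\tfrac1N\,\Gamma\big(Nw(p),s_i(p),\tau(p)\big)\,e_a$$
on $O\cap E_i$, and extend it by the identity. Let $\sigma_i$ and $\lambda_i$ be the values of $\sigma$ and $\lambda$ at $(Nw,s_i,\tau)$. Then
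$$d\Psi_i=I+(\lambda_i^{-1}-1)\,e_a\otimes dw+\mathcal O(1/N),$$
uniformly on $O\cap E_i$. For large $N$, the map $\Psi_i$ has derivative at least $1/8$ along each line parallel to $e_a$. It is therefore a diffeomorphism of $E_i$ supported in $O$.

The leading part of $d\Psi_i$ has the inverse $I+(\lambda_i-1)e_a\otimes dw$, which is bounded independently of $N$. Also, $A_i\circ\Psi_i=A_i+\mathcal O(1/N)$. Hence, up to errors $\mathcal O(1/N)$, only row $a$ of $A_i$ changes, and it becomes
$$(A_i')^a_\mu=R(\sigma_i-2),\qquad(A_i')^a_\nu=\lambda_i(A_i)^a_\nu\quad(\nu\neq\mu).\tag{3}$$
Since $0<\sigma_i\leq9$, we get $|A_i'|\leq8r/\kappa$ for large $N$.

At a point of $O\cap E_i\cap E_j$, put $\Delta=A_i-A_j$ and $\Delta'=A_i'-A_j'$. The arguments $Nw$ and $\tau$ are the same for $i$ and $j$, while $s_i-s_j=\Delta^a_\mu/R$. By (2), (3) and $|A_j|\leq\kappa R$, the following hold up to errors $\mathcal O(1/N)$:
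$$|(\Delta')^a_\mu|\leq|\Delta^a_\mu|,\qquad|(\Delta')^a_\nu|\leq7|\Delta^a_\nu|+7\kappa|\Delta^a_\mu|\quad(\nu\neq\mu),\tag{4}$$
$$|(\Delta')^a_\mu|\leq4\kappa|\Delta^a_\mu|\quad\text{on }Q.\tag{5}$$

*All entries.* Perform this step successively for the $q$ entries, replacing $r$ by $8r/\kappa$ after each step. This gives Item (1).

Ignore the errors for a moment, and let $\Delta$ denote the initial difference. By (4), the difference after $l$ steps has norm at most $8^l|\Delta|$. At a point of $Q$, let $t_l$ be the largest absolute value among its $l$ treated entries, with $t_0=0$. Then (4) and (5) give
$$t_l\leq7t_{l-1}+7\kappa\,8^{l-1}|\Delta|.$$
By induction, $t_l\leq l8^l\kappa|\Delta|$.

Each error is amplified by at most a fixed factor in the later steps. Choosing the successive values of $N$ large enough gives Items (2) and (3), and makes the total displacement smaller than $\eta$. ∎

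Define the *defect* of $\{D_i\}$ to be $\max_{i,j}\sup_{E_i\cap E_j}|D_i-D_j|$.

**Lemma 2.7.** *There is a constant $C$, depending only on the bundle and the metrics, with the following property. If $\{D_i\}$ has defect at most $\delta$, where $\delta>0$, then for every $\eta>0$ there is an $\eta$-modification with defect at most $\delta/2$ and with $|D_i'-D_i|\leq C\delta$ for all $i$.*

*Proof.* Fix finitely many fibered charts $W_\nu$ and compact sets $P_\nu\subset\operatorname{int}P_\nu'\subset P_\nu'\subset W_\nu$ such that the $P_\nu$ cover $E$. Fix $\Lambda\geq1$ such that, on each $P_\nu'$, the intrinsic norm and the matrix norm of a difference of connections agree up to a factor $\Lambda$.

In each $W_\nu$, take the closed cubes $Q$ of a grid of mesh $\rho$ that meet $P_\nu$. Let $O\supset Q$ be the concentric open cube of side $2\rho$. For small $\rho$, we have $\overline O\subset P'_\nu$ and
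$$|A_i(p)-A_j(p')|\leq2\Lambda\delta\qquad(p\in O\cap E_i,\ p'\in O\cap E_j).$$
Otherwise, letting $\rho\to0$ would give a point of $E_i\cap E_j$ that violates the bound on the defect. Let $b_O$ be any one of the values $A_i(p)$ with $p\in O\cap E_i$.

Color each cube by its chart and by its grid position modulo $2$. Cubes $O$ of the same color are disjoint. The number $L$ of colors is $2^{m+k}$ times the number of charts, so it does not depend on $\rho$. Fix $\kappa>0$ with
$$(\Lambda^28^q)^L\,q\kappa\leq1/4.$$

Treat the colors in turn, applying Lemma 2.6 with $b=b_O$ in all cubes of the current color. Suppose that, before a color is treated, each connection is within $c\delta$ of its original value. Then the lemma applies with $r=\Lambda(2+c)\delta$. Afterwards the same bound holds with
$$c'=2\Lambda^2(8/\kappa)^q(2+c)$$
in place of $c$. Starting from $c=0$ and iterating $L$ times gives $C$.

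Up to arbitrarily small errors, each color multiplies $|D_i-D_j|$ at a given point by at most $\Lambda^28^q$. The point lies in some cube $Q$, and the color of that cube multiplies it by at most $\Lambda^28^qq\kappa$. So the final defect is at most $\delta/4$ plus an arbitrarily small error. The total displacement can also be made arbitrarily small. ∎

*Proof of Theorem 2.5.* Smooth connections are dense, so we may start with a smooth connection $D^0$. Fix $\delta>0$.

Parallel transport along coordinate rays from a point $x_0\in B$ gives a smooth trivialization whose sections are tangent to $D^0$ over $x_0$. By compactness, we obtain finitely many closed balls $K_i$, whose interiors cover $B$, and smooth trivializations $f_i^0:K_i\times S\to E_i$ whose connections $D_i^0$ satisfy $|D_i^0-D^0|\leq\delta$.

Apply Lemma 2.7 repeatedly, with displacement bound $\eta_l$ at stage $l$. We obtain smooth trivializations $f_i^l$ whose connections $D_i^l$ have defect at most $2^{1-l}\delta$ and satisfy
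$$|D_i^{l+1}-D_i^l|\leq2^{1-l}C\delta.$$
The $D_i^l$ converge uniformly, and their limits agree on overlaps. They define a connection $D$ on $E$ with $|D-D^0|\leq(1+4C)\delta$.

It remains to choose the $\eta_l$. After stage $l$, choose $\zeta_l\in(0,1]$ such that, for all $i$, points at distance at least $1/l$ have images under $f_i^l$ at distance at least $\zeta_l$. Take
$$\eta_l\leq\tfrac13\,2^{-l}\min(1,\zeta_1,\dots,\zeta_{l-1}).$$
Then $f_i^l$ converges uniformly to a fiber-preserving map $f_i$ with $\operatorname{dist}(f_i,f_i^l)\leq\zeta_l/3$ for all $l\geq1$. Hence $f_i$ is injective. It is surjective by compactness, so it is a homeomorphism.

Finally, $\partial_xf_i^l=D_i^l\circ f_i^l$ converges uniformly to $D\circ f_i$. Thus every $f_i(\cdot,u)$ is $C^1$ and parallel, and $f_i$ is a flat chart over $\operatorname{int}K_i$. ∎

### 2.3. Proof of Theorem 2.1

We construct a symmetric locally flat connection $D$ on $SM$ with no parallel section over $V$. Proposition 2.4 and Lemma 2.3 then give all three items, because the direction of any member of an $F$-family is parallel for $D^F=D$.

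Let $\iota$ embed a coordinate ball of $V$ as an open subset of $S^n\subset\mathbb R^{n+1}$. Let $\varphi$ be a cutoff with compact support in this ball, equal to $1$ near a smaller closed ball $K$. Let $e$ embed $M$ in a Euclidean space. The map
$$j=\big(\varphi\,d\iota,\ (1-\varphi)\,de\big):TM\to\mathbb R^{n'}$$
is linear and injective on each fiber. Use the induced metric as the auxiliary metric. Then $j$ identifies $TM$ with a pullback of the tautological bundle $\mathcal T$ over the Grassmannian of $n$-planes in $\mathbb R^{n'}$, which is compact.

Orthogonal projection defines a metric connection on $\mathcal T$. Over $K$, its pullback is the Levi-Civita connection of the round metric. Since the curvature is $1$, this connection has no parallel unit vector field on $\operatorname{int}K$.

Apply Theorem 2.5 to the induced connection on the projectivization of $\mathcal T$. Lift the approximating connections to its double cover, the unit sphere bundle of $\mathcal T$. Flat charts over balls lift as well. Pulling back to $M$ gives symmetric locally flat connections $D_l$ on $SM$ that converge uniformly over $K$ to the round Levi-Civita connection.

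Suppose that infinitely many $D_l$ had a parallel section over $V$. These sections would have uniformly bounded derivatives on $K$. By the Arzelà–Ascoli theorem, a subsequence would converge to a parallel section of the limit connection on $\operatorname{int}K$, which is impossible. So we may take $D=D_l$ for large $l$. ∎

## 3. When the control system itself depends only on $F$

In this section, we pass from infinitesimal rigidity to rigidity, where the topology of $M$ matters.

A *modulus* is a continuous, increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. It satisfies
$$|\omega(s)-\omega(s')|\leq\omega(|s-s'|),\qquad t\,\omega(s)\leq\omega(ts)\quad(0\leq t\leq1).\tag{6}$$
A connection *has modulus $\omega$* if $|A(x,z)-A(x,z')|\leq\mathrm{const}\cdot\omega(|z-z'|)$ locally in fibered charts. We call $\omega$ an *Osgood modulus* if $\int_0^1ds/\omega(s)=\infty$.

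### 3.1. Flat sphere bundles

A bundle is *topologically flat* if it has continuous local trivializations whose transition homeomorphisms are locally constant on the base. Such a bundle is trivial over a simply connected manifold.

**Proposition 3.1** (Rigidity and flatness).

1. *If $M$ carries a rigid structure, then $SM$ is topologically flat. If the structure is reversible, so is the projectivized tangent bundle $PM$.*
2. *If $F$ is infinitesimally rigid and $D^F$ has an Osgood modulus, then $F$ is rigid.*
3. *If $SM$ has a smooth locally flat connection, then $M$ carries a rigid structure. If the connection is symmetric, the structure can be chosen reversible.*

*Proof.* (1) The $F$-families are local trivializations of $SM$, and rigidity says that their transition maps are locally constant. If $F$ is reversible, then $\{-X_u\}$ is also an $F$-family. On a connected domain, each $-X_u$ is therefore a member of $\{X_u\}$. The line fields $\mathbb RX_u$ then trivialize $PM$, again with locally constant transitions.

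(2) Along a coordinate segment, all parallel sections solve the same ordinary differential equation. Its solutions are unique by Osgood's theorem [5, Chapter III]. So the set where two parallel sections agree is open and closed. A unit vector field is determined by its direction, and hence $F$ is rigid.

(3) Apply Proposition 2.4 with $F_0$ Riemannian, and then Item (2) with $\omega(s)=s$. ∎

We use two classical results.

* **Milnor–Wood inequality** ([9], [13]). The Euler number $e$ of a topologically flat oriented circle bundle over a closed oriented surface $\Sigma$ satisfies $|e|\leq\max(0,-\chi(\Sigma))$.
* **Adams' theorem** ([1]). If $S^n$, $n\geq1$, has a continuous multiplication with a two-sided unit, then $n\in\{1,3,7\}$.

**Corollary 3.2.**

1. *A closed surface carries a rigid structure if and only if $\chi\leq0$. It carries a reversible rigid structure if and only if $\chi=0$.*
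2. *Every closed $3$-manifold carries a reversible rigid structure.*
3. *For $n\geq2$, the sphere $S^n$ carries a rigid structure if and only if $n=3$ or $n=7$.*

*Proof.* (1) Rigidity is a local property, so for necessity we may pass to the orientation cover. The Euler numbers of $SM$ and $PM$ are $\pm\chi$ and $\pm2\chi$. Proposition 3.1(1) and the Milnor–Wood inequality give $|\chi|\leq\max(0,-\chi)$, that is, $\chi\leq0$. In the reversible case they give $2|\chi|\leq\max(0,-\chi)$, that is, $\chi=0$.

For sufficiency, use Proposition 3.1(3). If $\chi=0$, take the Levi-Civita connection of a flat metric, which is symmetric. If $\chi<0$, take a hyperbolic metric. Sending a vector to its base point and to the forward endpoint of its geodesic is an isometry-equivariant diffeomorphism $S\mathbb H^2\to\mathbb H^2\times\partial\mathbb H^2$. The product connection therefore descends to $SM$.

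(2) Let $\ell$ be the orientation line bundle. The bundle $TM\otimes\ell$ is orientable, and its second Stiefel–Whitney class is $w_2(M)+w_1(M)^2$. This class vanishes on closed $3$-manifolds by Wu's formula [10, §11]. So the structure group lifts to the $2$-connected group $SU(2)$, and $TM\otimes\ell$ is trivial.

Thus $TM\cong\ell\oplus\ell\oplus\ell$ has a flat linear connection. The induced connection on $SM$ is symmetric, and Proposition 3.1(3) applies.

(3) The spheres $S^3$ and $S^7$ are parallelizable, so Proposition 3.1(3) applies to them.

Conversely, a rigid structure on $S^n$ gives a continuous trivialization $f$ of its round unit tangent bundle. Define $\mu:S^n\times S^n\to S^n$ by
$$\mu\big(x,(\cos t,u\sin t)\big)=x\cos t+f(x,u)\sin t,\qquad t\in[0,\pi],\ u\in S^{n-1}.$$
Each $\mu_x=\mu(x,\cdot)$ is a homeomorphism sending $(1,0)$ to $x$. For fixed $x_0$, the product $x\cdot y=\mu_x(\mu_{x_0}^{-1}(y))$ has the two-sided unit $x_0$. Adams' theorem finishes the proof. ∎

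In particular, the infinitesimally rigid structures that Theorem 2.1 provides on $S^2$ are never rigid.

### 3.2. Surfaces

In dimension two, the sufficient condition of Lemma 2.3 is also necessary.

**Proposition 3.3** (Vertex criterion). *A Pontryagin-type structure on a surface is infinitesimally rigid if and only if it has dense vertices.*

*Proof.* Suppose that a nonempty open set $\Omega\subset SM$ contains no direction of a vertex. Shrink $\Omega$ so that it lies over a coordinate domain carrying an $F$-family $\{X_u\}$.

In dimension two, a point of $S_F[x]$ that is not a vertex has a unique supporting line. So $\partial_yF$ exists on the cone over $\Omega$. It is jointly continuous, because normalized supporting functionals are locally bounded and their limits are supporting functionals (compare [12, Proposition 3.3]).

For $y=X_u(x)$ in this cone, the mean value theorem gives
$$\begin{aligned}F(x+h,y)-F(x,y)&=F(x+h,y)-F(x+h,X_u(x+h))\\&=-\partial_yF(x,y)\,\partial_xX_u(x)h+o(|h|).\end{aligned}$$
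By homogeneity, $F$ is $C^1$ on the cone.

Take fibered coordinates $(x,z)$ centered at $p\in\Omega$, and a cutoff $\varphi$ with small compact support in $\Omega$ and $\varphi(p)=1$. For small $\varepsilon>0$, the map
$$\Psi(x,z)=\big(x,\ z+\varepsilon x^1\varphi(x,z)\big)$$
is a diffeomorphism supported in $\Omega$. Put $Z_u=X_u/|X_u|$. The fields $\Psi(Z_u)/F(\Psi(Z_u))$ form an $F$-family, since $F$ is $C^1$ on $\Omega$ and nothing changes outside the support of $\Psi$. The members of the two families through $p$ have different derivatives in $x^1$. Hence $F$ is not infinitesimally rigid. ∎

The last result shows that the Osgood condition in Proposition 3.1(2) cannot be weakened. The functions $h_1$ and $h_3$ in its proof come from the method of Bonatti and Franks [2]. We use their different winding numbers to absorb the Euler number of $S^2$.

**Proposition 3.4** (Sharp modulus). *Let $\omega$ be a modulus. The sphere $S^2$ carries an infinitesimally rigid structure $F$ such that $D^F$ has modulus $\omega$ if and only if $\int_0^1ds/\omega(s)<\infty$. In that case $F$ can be chosen reversible.*

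*Proof.* Necessity follows from Proposition 3.1(2) and Corollary 3.2(1). Suppose that the integral is finite. By Proposition 2.4, it suffices to construct a symmetric locally flat connection with modulus $\omega$.

*Two solutions of one equation.* Choose $\ell_j>0$ with $\sum\ell_j=1/2$ and $\sum_j\int_0^{\ell_j}ds/\omega(s)<\infty$. Arrange gaps of these lengths in $[0,1/2]$, ordered like the gaps of the middle-third set. Their complement is a Cantor set of measure zero. Extend it to a $\frac12$-periodic set $\mathcal C\subset\mathbb R$.

Put $\psi=c_0\,\omega(\operatorname{dist}(\cdot,\mathcal C))$, with $c_0$ chosen so that $\int_0^1dz/\psi=1/3$. Let $\vartheta$ be continuous, nondecreasing and constant on each gap, with $\vartheta(z+\frac12)=\vartheta(z)+\frac12$. Define
$$T_3(z)=\int_0^z\frac{ds}{\psi(s)},\qquad T_1=T_3+\tfrac23\vartheta,\qquad h_k=T_k^{-1}\quad(k=1,3).$$
Then
$$h_k\big(t+\tfrac1{2k}\big)=h_k(t)+\tfrac12,\qquad h_k'=\psi\circ h_k.\tag{7}$$
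The second identity is clear where $h_k\notin\mathcal C$. For $z_0\in\mathcal C$ and $z\neq z_0$, we have
$$|T_k(z)-T_k(z_0)|\geq\frac{|z-z_0|}{c_0\,\omega(|z-z_0|)}.$$
So $h_k'(T_k(z_0))=0=\psi(z_0)$, as required.

*The connection.* Away from the poles of the round sphere, let $r$ be the latitude and $t\in\mathbb R/\mathbb Z$ the longitude. Let $\theta\in\mathbb R/\mathbb Z$ be the oriented angle of a tangent vector with $\partial_r$. Stereographic projection shows that $\theta+t$ extends to a smooth fiber coordinate over one pole, and $\theta-t$ over the other. Put $z=\theta+2t$, and label the poles by $k=1,3$ so that $z-kt$ extends over the pole $k$.

Since $\int_0^1ds/\omega<\infty$, the equation $\varphi'=c_1\omega(\min(\varphi,1-\varphi))$ has a $C^1$ solution going from $0$ to $1$ in finite time. Taking $c_1$ large, we obtain an even $C^1$ function $\varphi(r)\in[0,1]$ that vanishes on an equatorial band, equals $1$ near the poles, and satisfies
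$$|\varphi'|\leq c_1\,\omega(\min(\varphi,1-\varphi)).$$
On the union of the open band and the hemisphere of the pole $k$, set
$$z_k(r,t,u)=(1-\varphi)\,h_k(t+u/k)+\varphi\cdot(kt+u).$$
This function is $C^1$ and strictly increasing in $u$. It increases by $k$ when $t$ increases by $1$, and by $\frac12$ when $u$ increases by $\frac12$. Near the pole, $z_k-kt=u$. So $z_k$ defines a flat chart of a symmetric connection over this disc. By (7), both connections are given on the band by $dz=\psi(z)\,dt$. They therefore define a symmetric locally flat connection over $S^2$.

*The modulus.* The connection is smooth near the poles. Elsewhere, fix $(r,t)$ and increase $u$ by $\Delta u\in(0,1]$. The corresponding increments of $h_k$ and $z_k$ satisfy $\Delta h\in(0,1]$ and $\Delta z=(1-\varphi)\Delta h+\varphi\Delta u$. By (6),
$$|\Delta\partial_tz_k|\leq c_0(1-\varphi)\,\omega(\Delta h)\leq c_0\,\omega(\Delta z),$$
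$$|\Delta\partial_rz_k|\leq c_1\big(\omega(\varphi)\Delta u+\omega(1-\varphi)\Delta h\big)\leq2c_1\,\omega(\Delta z).$$
Hence the connection has modulus $\omega$. ∎

**Remark 3.5.** On $S^2$, the connection $D^F$ can thus be Hölder along the fibers with any exponent less than $1$, but it cannot be Lipschitz along the fibers. Two points are left open. For general $M$, Theorem 2.1 gives only the continuity of $D^F$. In dimension $n\geq4$, we do not know whether topological flatness of $SM$, which is necessary for the existence of a rigid structure, is also sufficient.
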